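# Higher Order Optimality and the Exact MSE of M-estimators on Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruckdeschel (2010a,b) expands the maximal mean squared error (MSE) of a fixed location M-estimator on thinned out, shrinking gross error neighborhoods up to $o(1/n)$. He finds the second order optimal scores under symmetry, and conjectures that scores optimal up to order $n^{-j/2}$ miss the exactly optimal risk by $O(n^{-j-1})$, $j=0,1,2$. We extend the expansion to all orders, uniformly in the scores and without Cramér's condition. The remainder contains a term of sharp order which measures how close the values of the scores are to a lattice. For smooth symmetric models we characterize the optimal scores of every order; from third order on they need not be of Hampel form. We then settle the conjecture. It holds for all $j$ among scores of slope at most $n/(\log n)^4$. Without a bound on the slope, certain staircases do better and the excess risk has exact order $1/n$, so the conjecture is true for $j=0$ and false for $j=1,2$. For asymmetric models we determine the second order minimax risk among monotone M-estimators.

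## 1 Motivation/introduction

Our starting point is Theorem 2.1 of Ruckdeschel (2010b), proved in Ruckdeschel (2010a). For one fixed bounded monotone influence curve (IC) $\psi$ satisfying Cramér's condition, it gives the standardized maximal MSE on neighborhoods of radius $r/\sqrt n$ as

$$R_n(\psi)=r^2\sup|\psi|^2+\mathrm E\psi^2+\tfrac r{\sqrt n}A_1+\tfrac1nA_2+o(\tfrac1n). \tag{1.1}$$

Under symmetry, the terms up to order $n^{-1/2}$ are minimized by an IC of Hampel form (Ruckdeschel 2010b, Cor. 4.2). This does not tell us the minimum of $R_n$ itself, because the minimizer varies with $n$ and the remainder in (1.1) depends on $\psi$. Remark 4.4 of that paper conjectures that the minimizer $\hat\psi_j$ of the expansion up to order $n^{-j/2}$ satisfies

$$R_n(\hat\psi_j)-\inf_\psi R_n(\psi)=O(n^{-j-1}),\qquad j=0,1,2. \tag{1.2}$$

**Notation 1.1.** We adopt Ruckdeschel's numbering, in which indices $0,1,2$ refer to first, second and third order (f-o, s-o, t-o).

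In Theorem 2.1 we replace (1.1) by an expansion of arbitrary length whose remainder is uniform in $\psi$. Cramér's condition gives way to an error term $h_n(\psi)/\sqrt n$, where $h_n(\psi)$ is the span of the coarsest lattice on which $\psi(X)$ nearly concentrates.

For smooth symmetric models this yields optimal scores of every order (Theorem 3.1) and decides (1.2) (Theorem 3.2). The conjectured rate is right for all $j$ if extremely steep scores are excluded. Otherwise the left side of (1.2) has exact order $1/n$ for every $j$, and all nearly optimal scores are close to staircases with steps of order $n^{-1/2}$. Theorem 4.1 solves the s-o problem without symmetry.

Expansions of type (1.1) have also been derived for the median (Ruckdeschel 2010c) and for total variation neighborhoods (Brandl 2008). For distributions of sums, Edgeworth expansions under weakened Cramér conditions are given by Angst and Poly (2017) and, uniformly in the law, by Song (2018). From Ruckdeschel (2010a) we take the scheme of conditioning on the number of outliers, expanding, and integrating. The staircases rest on an idea of Sacks and Strawderman (1982): a linear minimax estimator can be improved by a small nonlinear perturbation. What is new here is that a monotone M-estimator can carry out such a perturbation.

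**Organization of the paper.** Section 2 contains the model and the uniform expansion. Optimality and the exact MSE in symmetric models are treated in section 3, and asymmetric models in section 4. All proofs are in appendix A.

## 2 Setup

### 2.1 One-dimensional location

The ideal observations are i.i.d. with law $F(\cdot-\theta)$, and by equivariance we take $\theta=0$. As in Ruckdeschel (2010b), $F$ has an absolutely continuous density $f$, the function $\Lambda=-f'/f$ is increasing, and $\mathcal I=\mathrm E\Lambda^2<\infty$. Expectations of functions refer to $F$. Put

$$\Psi=\{\psi\in L_2(F):\mathrm E\psi=0,\ \mathrm E\psi\Lambda=1\},\qquad \mathcal M(B)=\{\psi\in\Psi\text{ nondecreasing}:\ \sup|\psi|\le B\}.$$

We write $b_\pm=\psi(\pm\infty)$ and $v^2=\mathrm E\psi^2$. An M-estimator to $\psi$ is any measurable $S_n$ with

$$\sup\Big\{t:\sum_i\psi(X_i-t)>0\Big\}\le S_n\le\inf\Big\{t:\sum_i\psi(X_i-t)<0\Big\}.$$

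All our assertions hold uniformly over such choices. The breakdown point is $\varepsilon_0=\min(b_+,-b_-)/(b_+-b_-)$.

Fix $r>0$. The actual observations are $X_i=(1-U_i)X_i^{\rm id}+U_iX_i^{\rm di}$. The vectors $X^{\rm id}\sim F^n$, $U\sim{\rm Bin}(1,r/\sqrt n)^n$ and $X^{\rm di}$ are independent, and the law of $X^{\rm di}$ is arbitrary. The thinned out neighborhood $\tilde{\mathcal Q}_n$ consists of the laws of $(X_i)$ given $K:=\sum U_i<\varepsilon_0n$. The exact risk is

$$R_n(\psi)=\sup_{Q\in\tilde{\mathcal Q}_n}n\,\mathrm E_QS_n^2 .$$

With $[y]_b=\max(-b,\min(y,b))$, the f-o optimal IC has Hampel form (Rieder 1994, Thm. 5.5.7):

$$\eta=[A(\Lambda-z_0)]_{b_0}\in\Psi,\qquad \mathrm E|w|=r^2b_0\quad\text{for } w:=A(\Lambda-z_0)-\eta. \tag{2.1}$$

### 2.2 Uniform higher order expansion

Define the *effective span* of $\psi$ by

$$h_n(\psi)=\sup\Big\{\frac{2\pi}s:\ s\ge\frac1{\sup|\psi|},\ \ |\mathrm Ee^{is\psi}|\ge1-\frac{(\log n)^3}n\Big\},\qquad\sup\emptyset:=0 .$$

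Let $\kappa_l(t)$ be the $l$-th cumulant of $\psi(X-t)$ for $X\sim F$. We use two conditions.

- **(D$_J$)** For $l=1,\dots,J+2$ and $|t|\le1$, the function $\kappa_l(t)$ differs by at most $B'|t|^{J+2-l+\delta}$ from a polynomial of degree at most $J+2-l$ with coefficients bounded by $B'$. Here $\delta\in(0,1]$.
- **(T)** For all integers $0\le k<\varepsilon_0n$, we have $kb_++(n-k)\psi(-e^n)<0<kb_-+(n-k)\psi(e^n)$.

Condition (D$_2$) is condition (D) of Ruckdeschel (2010b). As there, we write

$$\kappa_1=-t+\tfrac{l_2}2t^2+\tfrac{l_3}6t^3+\dots,\quad \kappa_2^{1/2}=v(1+\tilde v_1t+\tfrac{\tilde v_2}2t^2+\dots),\quad \kappa_3/\kappa_2^{3/2}=\rho_0+\rho_1t+\dots$$

Condition (T) holds for large $n$ if $\psi$ attains its bounds, or if $\psi$ is odd with $b_+-\psi(x)=o(1/\log x)$.

**Theorem 2.1.** *There are polynomials $a_i(\psi,\beta)$ in $r,\beta,v,1/v$ and the coefficients in* (D$_i$) *with the following property. Put*

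$${\rm asMSE}_J(\psi)=\max_{\beta\in\{b_-,b_+\}}\sum_{i=0}^Jn^{-i/2}a_i(\psi,\beta).$$

*For $J\ge1$ there are $C$ and $n_0$, depending only on $F,r,B,B',J,\delta$, such that for all $n\ge n_0$ and all $\psi\in\mathcal M(B)$ satisfying* (D$_J$) *and* (T),

$$|R_n(\psi)-{\rm asMSE}_J(\psi)|\le C\Big(n^{-(J+\delta)/2}+\frac{h_n(\psi)}{\sqrt n}\Big). \tag{2.2}$$

*The lower bound for $R_n$ contained in (2.2) holds without* (T). *It is obtained by moving all outliers to $+\infty$, or all to $-\infty$.*

The first coefficients are

$$a_0=v^2+r^2\beta^2,\qquad a_1=r\big[v^2+(1+2r^2)\beta^2+l_2r^2\beta^3+(3l_2+4\tilde v_1)v^2\beta\big]. \tag{2.3}$$

For symmetric $F$ and odd $\psi$, we have $a_2=r^2v^2+(5r^2+3r^4)\beta^2+p_2(r\beta)$, where

$$p_2(z)=l_3\big(v^4+2v^2z^2+\tfrac13z^4\big)+3\tilde v_2v^2(v^2+z^2)+\tfrac23\rho_1v^3. \tag{2.4}$$

These expressions agree with those behind (1.1). The effective span is controlled by the following bound.

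**Proposition 2.2.** *Let $f>0$, and let $\psi\in\mathcal M(B)$ satisfy $|\psi(x)-\psi(y)|\le L|x-y|^\alpha$ with $\alpha\in(0,1]$. Then, for some $c=c(F,B,\alpha)>0$,*

$$1-|\mathrm Ee^{is\psi}|\ge c\,s\,(Ls)^{-1/\alpha}\qquad(s\ge1/B).$$

**Special cases.** Let $\psi$ be fixed, and assume (T) and (D$_J$) for the order in question.

- Under Cramér's condition, $h_n(\psi)=0$ eventually. So (1.1) continues to all orders.
- If $\psi(X)$ is not a lattice variable, then $h_n(\psi)\to0$, which gives the s-o expansion.
- If $f>0$ and $\psi$ is Hölder continuous with exponent $\alpha>1/3$, then $h_n(\psi)=o(n^{-1/2})$ and (1.1) holds. This covers scores shaped like the Cantor function, for which $\psi(X)$ is discrete and Cramér's condition fails.

**Remark 2.3.** (a) The term $h_n/\sqrt n$ in (2.2) cannot be replaced by $o(h_n/\sqrt n)$; see the end of section A.7.

(b) No condition like (T) is listed in Ruckdeschel (2010b, Thm. 2.1), but one is needed. Let $F$ be normal and $\psi$ smooth and odd, with $b_+-\psi(x)=1/\log\log x$ for large $x$. For odd $n$, the event $K=(n-1)/2$ has probability at least $e^{-Cn\log n}$. On it, remote outliers force $S_n\ge\min_iX_i^{\rm id}+\exp\exp(cn)$. Hence $R_n(\psi)$ is unbounded in $n$.

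## 3 Consequences: Higher order optimality and exact risk

From now on we fix $B>b_0$ and assume:

- **(S)** The density $f$ is positive and infinitely differentiable with integrable derivatives, $\Lambda'>0$, and $\eta$ attains both values $\pm b_0$.

For symmetric $F$ the last requirement follows from (2.1). The normal and logistic models satisfy (S). Since $\mathrm E\psi(X-t)^l=\int\psi(x)^lf(x+t)\,dx$, condition (D$_J$) now holds for every $J$, with $\delta=1$ and uniformly on $\mathcal M(B)$.

Let $I$ be the compact interval of points at distance at most $1$ from $\{|\eta|<b_0\}$. The weights $\omega_\pm=\mathrm Ew_\pm/(r^2b_0)$ are positive and sum to one. For functions on $[-\infty,\infty]$ we use the Hilbert norm

$$\|\Delta\|^2=\mathrm E\Delta^2+r^2\omega_+\Delta(\infty)^2+r^2\omega_-\Delta(-\infty)^2 .$$

In this section $F$ is symmetric. Then $z_0=0$, $\omega_\pm=\frac12$, and $\{|\eta|<b_0\}$ is an interval $(-x_0,x_0)$.

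### 3.1 Optimality of arbitrary order

**Theorem 3.1.** *Let $F$ be symmetric with* (S), *let $j\ge0$, and let $n$ be large.*

*(a) The function ${\rm asMSE}_j$ has a unique minimizer $\hat\psi_j$ on $\mathcal M(B)$. It is odd, equals $[y_n]_{b_n}$ on $I$, and equals $\pm b_n$ outside $I$. Here $b_n=b_0+O(n^{-1/2})$, and $y_n=A\Lambda+O(n^{-1/2})$ in $C^1(I)$ solves the pointwise polynomial equation (A.11). For $j\le1$, $y_n$ is a multiple of $\Lambda$. For $j\ge2$ there are constants $A_n$ such that, uniformly on $I$,*

$$y_n=A_n\Lambda+\frac1n\Big(\frac{A^2}2\Lambda''+\frac{r^4b_0^4}3\,\frac{f'''}f\Big)+O(n^{-3/2}). \tag{3.1}$$

*(b) With $C$ independent of $n$ and $\psi$, all $\psi\in\mathcal M(B)$ satisfy*

$$R_n(\psi)\ge R_n(\hat\psi_j)+\tfrac14\|\psi-\hat\psi_j\|^2-C\Big(n^{-j-1}+\frac{h_n(\psi)}{\sqrt n}\Big). \tag{3.2}$$

For $j=1$, part (a) recovers the IC of Ruckdeschel (2010b, Cor. 4.2). In the Gaussian model, (3.1) reads

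$$y_n(x)=A_n'x-\frac{r^4b_0^4}{3n}x^3+O(n^{-3/2}).$$

Hampel ICs near $\eta$ are linear on $[-x_0/2,x_0/2]$, so their distance from $\hat\psi_2$ is at least $c/n$. By (3.2) and Proposition 2.2, their exact risk exceeds that of $\hat\psi_2$ by at least $c/n^2$. **In the Gaussian model, the Hampel form is lost at third order.**

Fraiman et al. (2001) also arrive at scores that are not of Hampel form, namely clipped combinations of $x$ and a hyperbolic tangent. Their criterion is built from asymptotic bias and variance on a fixed neighborhood. Formula (3.1) gives the corresponding departure for the MSE itself.

### 3.2 Consequences for the exact MSE

Let $\mathcal M(B,L)$ consist of the members of $\mathcal M(B)$ with Lipschitz constant at most $L$, and let $\mathcal M(B,\infty)=\mathcal M(B)$. Define

$${\rm exc}_{j,n}(L)=R_n(\hat\psi_j)-\inf_{\psi\in\mathcal M(B,L)}R_n(\psi).$$

We also need the positive constants

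$$q=P(|X|<x_0),\qquad\sigma^2=1-q+\frac{(\mathrm E[|\Lambda|;|X|\ge x_0])^2}{\mathrm E[\Lambda^2;|X|<x_0]},$$

$$D=rb_0\int_{-r/\sigma}^{r/\sigma}x^2\,d\Phi(x),\qquad\Gamma=\frac{3D^2}q,$$

where $X\sim F$ and $\Phi$ is the standard normal distribution function.

**Theorem 3.2.** *Let $F$ be symmetric with* (S), *and let $j\ge0$.*

*(a) If $L_n\to\infty$ and $L_n\le n/(\log n)^4$, then $0\le{\rm exc}_{j,n}(L_n)=O(n^{-j-1})$.*

*(b) If $L_n/n\to\infty$, and in particular if $L_n=\infty$, then*

$$0<\Gamma\le\liminf_n n\,{\rm exc}_{j,n}(L_n)\le\limsup_n n\,{\rm exc}_{j,n}(L_n)<\infty .$$

*The lower bound is achieved by odd $C^\infty$ scores, each of which satisfies Cramér's condition.*

*(c) If $\psi_n\in\mathcal M(B)$ and $R_n(\psi_n)\le\inf_{\mathcal M(B)}R_n+o(1/n)$, then $h_n(\psi_n)$ has exact order $n^{-1/2}$.*

**So conjecture (1.2) is true for $j=0$ and false for $j=1,2$. It becomes true for all $j$ once slopes above $n/(\log n)^4$ are excluded.**

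The mechanism in (b) is as follows. Round $\hat\psi_1$ to a lattice of span $h$, at a cost of about $qh^2/12$. The estimating equation now has an interval of roots, of length about $h/n$. A minute change in the step heights selects the left or the right end of this interval according to the sign of a second statistic. A suitable selection gains $Dh/\sqrt n$, which outweighs the cost when $h$ is a small multiple of $n^{-1/2}$.

**Remark 3.3.** (a) In Theorem 3.2, the bound $B$ on the competitors may be replaced by a bound $\varepsilon_0\ge\varepsilon$ on their breakdown point, for any fixed $\varepsilon\in(0,\frac12]$; see section A.8. Some restriction is needed, since $\tilde{\mathcal Q}_n=\{F^n\}$ when $\varepsilon_0\le1/n$.

(b) The gain we exhibit is numerically small. For $F=\mathcal N(0,1)$ and $r=0.5$ we get $\Gamma\approx1.4\cdot10^{-4}$. We do not claim that $\Gamma$ is the best constant, and slopes between the ranges of (a) and (b) are not covered.

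## 4 Ramifications: Asymmetric models

Without symmetry, the two directions of contamination differ at second order. With $v,l_2,\tilde v_1$ evaluated at $\eta$, put

$$s_0=l_2r^2b_0^3+(3l_2+4\tilde v_1)v^2b_0 .$$

**Theorem 4.1.** *Assume* (S). *Then*

$$\inf_{\mathcal M(B)}R_n=v^2+r^2b_0^2+\frac r{\sqrt n}\Big[v^2+(1+2r^2)b_0^2+(\omega_+-\omega_-)s_0\Big]+O(1/n). \tag{4.1}$$

*Up to $O(1/n)$, the infimum is attained by an IC that clips an affine function of $\Lambda$ at $-b_0+\zeta_n$ and $b_0+\zeta_n$, where $\zeta_n=-s_0/(2rb_0\sqrt n)$. If the infimum is restricted to scores with $b_+=-b_-$, then (4.1) holds with $|s_0|$ in place of $(\omega_+-\omega_-)s_0$.*

Since $|\omega_+-\omega_-|<1$, **equal clipping heights lose a term of order $n^{-1/2}$ whenever $s_0\ne0$.** In that case even the class of Hampel ICs fails to obey Pfanzagl's (1979) principle that efficiency carries over from first to second order.

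## A Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on $\psi\in\mathcal M(B)$, and $n$ is always large. We call a term *negligible* if it is uniformly $O(n^{-M})$ for every $M$.

Put $\ell=\log n$, and call $k$ *typical* if $|k-r\sqrt n|\le n^{1/3}$. For typical $k$, $|u|\le Bk$ and $|\tau|\le\ell$, we write

$$m=n-k,\qquad t=\frac\tau{\sqrt m},\qquad z=\frac u{\sqrt m},\qquad Y_t=u+\sum_{i\le m}\psi(X_i^{\rm id}-t).$$

Then $|z|\le2rB$. By the Cauchy–Schwarz inequality, $v^2\ge1/\mathcal I$ on $\Psi$. Since $f$ is differentiable in $L_1$ under translation, $\kappa_1(t)=-t+o(t)$ and $\kappa_2(t)=v^2+O(t)$ uniformly.

### A.1 Truncation

We have $\mathrm E\psi_+=\mathrm E\psi_-\ge v^2/(2B)\ge2c_*$ with $c_*=1/(4B\mathcal I)$. Choosing $y_*$ with $B\,P(|X|>y_*)\le c_*$, we get

$$\psi(-y_*)\le-c_*,\qquad\psi(y_*)\ge c_*,\qquad\varepsilon_0\ge c_*/(2B). \tag{A.1}$$

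**Lemma A.1.** *Let*

$$R_n'=\sup_{y\in\mathbb R^n}\mathrm E\big[\tfrac nm\min(mS_n^2,\ell^2);\ K\text{ typical}\big],$$

*where $X^{\rm di}=y$, $m=n-K$, and no thinning is applied. Then $R_n\ge R_n'$. Under* (T), *the difference $R_n-R_n'$ is negligible.*

*Proof.* Let $c_1=c_*/(3B)<\varepsilon_0$. Then $P(K>c_1n)\le2^n(r/\sqrt n)^{c_1n}$. So thinning multiplies the probabilities of typical $K$ by a factor which is at least $1$ and negligibly different from $1$. This gives $R_n\ge R'_n$.

Atypical $K$ have negligible probability by Bernstein's inequality. Given a typical $K$, Hoeffding's inequality for $\sum\psi(X_i\mp\ell/\sqrt m)$ shows that $\sqrt m|S_n|>\ell$ has probability at most $2e^{-c\ell^2}$.

If $K\le c_1n$, then (A.1) gives $|S_n|\le\max_i|X_i^{\rm id}|+y_*$. If $K<\varepsilon_0n$, then (T) gives $|S_n|\le\max_i|X_i^{\rm id}|+e^n$. The log-concave law $F$ has all moments, so $\mathrm E_QS_n^4=O(n)$ on $\tilde{\mathcal Q}_n$. The Cauchy–Schwarz inequality finishes the proof. ∎

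### A.2 A weighted Edgeworth bound

Let $G_t$ be the Edgeworth signed measure for $Y_t$, with terms up to order $m^{-(J+1)/2}$.

**Lemma A.2.** *Both $P(Y_t>0)$ and $P(Y_t\ge0)$ differ from $G_t(0,\infty)$ by at most*

$$C\Big(n^{-(J+2)/2}+\frac{h_n(\psi)}{\sqrt n}(1+|\tau|)^{-4}\Big).$$

*Proof.* Let $\phi_t(s)=\mathrm Ee^{is\psi(X-t)}$ and $\Omega=\min(2\pi/h_n(\psi),n^{J+1})$. Note that $\Omega\ge1/B$. For any real random variable $\xi$,

$$\sqrt{2(1-|\mathrm Ee^{i\xi}|)}=\min_\vartheta\big(\mathrm E|e^{i\xi}-e^{i\vartheta}|^2\big)^{1/2}. \tag{A.2}$$

Hence $\sqrt{2(1-|\phi_t(s)|)}$ differs from its value at $t=0$ by at most

$$2\big\|\sqrt{f(\cdot+t)}-\sqrt f\big\|_{L_2(dx)}\le\sqrt{\mathcal I}\,|t|=O(\ell/\sqrt n).$$

For $1/\sup|\psi|\le|s|<\Omega$, the definition of $h_n$ therefore gives $1-|\phi_t(s)|\ge\ell^3/(2n)$, and so $|\phi_t(s)|^m\le e^{-\ell^3/4}$. For $|s|\le1/\sup|\psi|$, symmetrization and the bound $1-\cos x\ge cx^2$ on $[-2,2]$ give $|\phi_t(s)|\le1-cs^2$.

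Near the origin we use a classical estimate (Bhattacharya and Rao 1976, §9). Consider i.i.d. standardized summands bounded by a constant. For $|y|\le c\sqrt m$, the characteristic function of their normalized sum differs from its Edgeworth expansion up to order $m^{-(J+1)/2}$ by at most $Cm^{-(J+2)/2}|y|e^{-cy^2}$. The constants depend only on the bound and on $J$. Together these estimates yield

$$\int_{|s|<\Omega}\big|\mathrm Ee^{isY_t}-\hat G_t(s)\big|\,\frac{ds}{|s|}\le Cn^{-(J+2)/2}. \tag{A.3}$$

We now use a variant of Esseen's (1945) smoothing argument. Take a Schwartz probability density $g$ whose Fourier transform is supported in $[-1,1]$. For a large constant $C_0$, put

$$H_\pm(x)=\int_{-\infty}^xg\ \pm\ C_0\big(g*(1+|\cdot|)^{-4}\big)(x).$$

Then $H_-\le1_{(0,\infty)}\le1_{[0,\infty)}\le H_+$ and $H_+-H_-\le C(1+|x|)^{-4}$. Moreover, $H_\pm'$ is integrable with Fourier transform supported in $[-1,1]$.

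By partial integration, Parseval's identity and (A.3), the integrals of $H_\pm(\Omega\,\cdot)$ under the law of $Y_t$ and under $G_t$ differ by $O(n^{-(J+2)/2})$. It remains to bound $\int(1+\Omega|y|)^{-4}|G_t|(dy)$. Put

$$\xi=\xi(\tau)=\frac{z+\sqrt m\,\kappa_1(t)}{\kappa_2(t)^{1/2}},\qquad\text{so that}\quad1+|\xi|\ge c(1+|\tau|).$$

After standardization, the integral is at most

$$C\int\frac{dx}{(1+c\,\Omega\sqrt m\,|x+\xi|)^4(1+|x|)^4}\le\frac C{\Omega\sqrt m}(1+|\xi|)^{-4}.$$

The last bound is immediate for $|\xi|\le1$. For $|\xi|>1$, split the integral at $|x+\xi|=|\xi|/2$. ∎

### A.3 Proof of Theorem 2.1

*Step 1: expansion for given $k$ and $u$.* We have

$$G_t(0,\infty)=\Phi(\xi)+\frac{\kappa_3(t)}{6\sqrt m\,\kappa_2(t)^{3/2}}(\xi^2-1)\Phi'(\xi)+\dots$$

The term of order $m^{-i/2}$ is $\Phi'(\xi)$ times a polynomial in $\xi$ and the standardized cumulants of order at most $i+2$. The last term, with $i=J+1$, is $O(m^{-(J+1)/2}e^{-c\tau^2})$.

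In the other terms insert (D$_J$). The cumulant $\kappa_l$ only occurs with a factor of order at most $m^{-(l-2)/2}$. Also, $\xi-\xi_0=O((1+\tau^2)/\sqrt m)$ for $\xi_0=(z-\tau)/v$. Taylor's formula therefore gives polynomials $\tilde p_i$ with

$$G_t(0,\infty)=\Phi(\xi_0)+\Phi'(\xi_0)\sum_{i=1}^Jm^{-i/2}\tilde p_i(\tau,z)+O\big(m^{-(J+\delta)/2}e^{-c\tau^2}\big).$$

Integrating, we obtain

$$\int_{-\ell}^\ell2\tau\big[G_t(0,\infty)-1_{\tau<0}\big]d\tau=\Pi_m(z)+O(n^{-(J+\delta)/2}), \tag{A.4}$$

where $\Pi_m(z)=v^2+z^2+\sum_{i=1}^Jm^{-i/2}p_i(z)$. Each $p_i$ is a polynomial in $z,v,1/v$ and the coefficients in (D$_i$). In particular, $\Pi_m''\ge1$ on $|z|\le2rB$.

To compute the first terms, let $V\sim\mathcal N(z,v^2)$. Hermite polynomials of degree at least two are orthogonal to linear functions, so

$$p_1=\mathrm E\big[l_2V^3+2\tilde v_1V^2(V-z)\big]=l_2z^3+(3l_2+4\tilde v_1)v^2z .$$

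If $l_2=\tilde v_1=\rho_0=0$, then in the same way

$$p_2=\mathrm E\Big[\tfrac13l_3V^4+\tilde v_2V^3(V-z)+\tfrac13\rho_1vV^2\Big(\frac{(V-z)^2}{v^2}-1\Big)\Big],$$

which is (2.4).

*Step 2: integration over $K$.* Put $\tilde K=K/\sqrt n$, so that $m=n(1-\tilde K/\sqrt n)$. Expanding $\frac nm\Pi_m(K\beta/\sqrt m)$ in powers of $n^{-1/2}$ gives coefficients that are polynomials in $\tilde K$. The moments of $\tilde K$ are polynomials in $r$ and $n^{-1/2}$, and atypical $K$ contribute negligibly to them. This defines the $a_i$ through

$$\mathrm E\big[\tfrac nm\Pi_m(K\beta/\sqrt m);\,K\text{ typical}\big]=\sum_{i=0}^Jn^{-i/2}a_i(\psi,\beta)+O(n^{-(J+1)/2}). \tag{A.5}$$

The stated formulas for $a_0,a_1,a_2$ follow from $\mathrm E\tilde K=r$, $\mathrm E\tilde K^2=r^2+r/\sqrt n-r^2/n$, $\mathrm E\tilde K^3=r^3+3r^2/\sqrt n+O(1/n)$ and $\mathrm E\tilde K^4\to r^4$.

*Step 3: upper bound.* Fix $X^{\rm di}=y$ and $U$ with typical $K=k$, and put $u=\sum U_i\psi(y_i)$. For $t>0$, monotonicity gives $\sum U_i\psi(y_i-t)\le u\le\sum U_i\psi(y_i+t)$. Hence

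$$\mathrm E[\min(mS_n^2,\ell^2)\mid U]\le\int_0^\ell2\tau\big[P(Y_t\ge0)+P(Y_{-t}\le0)\big]d\tau. \tag{A.6}$$

By Lemma A.2 and (A.4), the right side equals $\Pi_m(z)$ up to the error allowed in (2.2).

Write $u=\lambda kb_++(1-\lambda)kb_-$ with $\lambda\in[0,1]$. By convexity,

$$\Pi_m(z)\le\lambda\,\Pi_m(kb_+/\sqrt m)+(1-\lambda)\,\Pi_m(kb_-/\sqrt m).$$

Given $K=k$, the contaminated indices form a uniformly distributed subset. Therefore

$$\mathrm E[\lambda\mid K=k]=\frac1n\sum_{i=1}^n\frac{\psi(y_i)-b_-}{b_+-b_-},$$

which does not depend on $k$. So, up to the allowed error, $R_n'$ is at most a convex combination of the two values of (A.5) at $\beta=b_\pm$. Lemma A.1 gives the upper bound.

*Step 4: lower bound.* Let all $y_i$ tend to $+\infty$, or all to $-\infty$, and put $u=kb_\pm$ accordingly. By Fatou's lemma, the lower limit of the left side of (A.6) is at least

$$\int_0^\ell2\tau\big[P(Y_t>0)+P(Y_{-t}<0)\big]d\tau .$$

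Now use Lemma A.2, (A.4), (A.5) and $R_n\ge R_n'$. ∎

We record a symmetry. For symmetric $F$, the reflection $\tilde\psi(x)=-\psi(-x)$ has cumulants $(-1)^l\kappa_l(-t)$. Replacing $(\psi,u)$ by $(\tilde\psi,-u)$ thus leaves the integral in (A.4) unchanged. Hence $a_i(\tilde\psi,-\beta)=a_i(\psi,\beta)$, and $\Pi_m$ is even when $\psi$ is odd. Neither this argument nor Steps 1 and 2 use monotonicity.

### A.4 Proof of Proposition 2.2

Choose $\vartheta$ with $1-|\mathrm Ee^{is\psi}|=\mathrm E[1-\cos(s\psi-\vartheta)]$. For $s\ge1/B$, the interval $(-c_*,c_*)$ contains at least $cs$ disjoint intervals of length $c/s$ on which $1-\cos(sy-\vartheta)\ge c$. By (A.1) and continuity, the preimage of each under $\psi$ lies in $[-y_*,y_*]$ and has length at least $(c/(Ls))^{1/\alpha}$. On $[-y_*,y_*]$ the density $f$ is bounded away from zero. ∎

### A.5 Three facts under (S)

Symmetry is not needed in this subsection. Under (S), the $a_i$ are smooth functions of $\beta$ and of finitely many integrals

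$$M_{lk}(\psi)=\int\psi^lf^{(k)}\,dx .$$

This defines them for all bounded $\psi\in\Psi$, which we regard as functions on $[-\infty,\infty]$. Put

$$\bar R_j(\psi)=\sum_\pm\omega_\pm\sum_{i=0}^jn^{-i/2}a_i(\psi,\psi(\pm\infty)).$$

Then $\bar R_0(\psi)=\|\psi\|^2$, and $\bar R_j\le{\rm asMSE}_j$ on $\mathcal M(B)$.

*First,* let $\psi\in\Psi$ with $b_-\le\psi\le b_+$. Since $\mathrm E\eta(\psi-\eta)=-\mathrm Ew(\psi-\eta)$, expanding the square gives

$$\|\psi\|^2=\|\eta\|^2+\|\psi-\eta\|^2+2\,\mathrm E\big[w_+(b_+-\psi)+w_-(\psi-b_-)\big], \tag{A.7}$$

and the last term is nonnegative.

*Second,* $\eta$ is Lipschitz. By Proposition 2.2, $|\mathrm Ee^{is\psi}|\le1-c+s\|\psi-\eta\|$ for $s\ge1/B$. Hence

$$h_n(\psi)\le C\|\psi-\eta\|\qquad\text{on }\mathcal M(B). \tag{A.8}$$

*Third,* the coefficients are smooth in our norm along suitable segments.

**Lemma A.3.** *Let $\psi$ and $\psi+\Delta$ belong to $\Psi$ and be bounded by $B$. Let $\Delta$ be monotone on each component of $[-\infty,\infty]\setminus I$. Then, along $\psi_s=\psi+s\Delta$ with $0\le s\le1$, the first and second derivatives of $a_i(\psi_s,\psi_s(\pm\infty))$ are $O(\|\Delta\|)$ and $O(\|\Delta\|^2)$ respectively.*

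*Proof.* By the chain rule and $v^2\ge1/\mathcal I$, it suffices to show $\int|\Delta|^p|f^{(k)}|\,dx\le C\|\Delta\|^p$ for $p=1,2$. Within distance $1$ of $I$ we have $|f^{(k)}|\le Cf$. If $x_1=\max I$ and $x>x_1+1$, then monotonicity gives

$$|\Delta(x)|\le|\Delta(\infty)|+\inf_{(x_1,x_1+1]}|\Delta|\le C\|\Delta\| .$$

The left tail is treated in the same way, and $f^{(k)}$ is integrable. ∎

### A.6 Proof of Theorem 3.1

*Step 1: an auxiliary problem.* Let $\mathcal K$ be the set of all $\psi\in\Psi$, monotone or not, which are constant on each component of $[-\infty,\infty]\setminus I$ and satisfy

$$-B\le\psi(-\infty)\le\psi\le\psi(\infty)\le B .$$

This set is closed and convex, and it contains $\eta$. By Lemma A.3, $\bar R_j$ is continuous and strongly convex on $\mathcal K$. So it has a unique minimizer $\hat\psi$, which is odd by reflection invariance.

By (A.7) and Lemma A.3, $\|\hat\psi-\eta\|^2\le Cn^{-1/2}\|\hat\psi-\eta\|$. Thus

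$$\|\hat\psi-\eta\|=O(n^{-1/2}),\qquad b_n:=\hat\psi(\infty)=b_0+O(n^{-1/2}). \tag{A.9}$$

For bounded $\Delta$ with $\mathrm E\Delta=\mathrm E\Delta\Lambda=0$, the derivative of $\bar R_j$ at $\hat\psi$ has the form

$$\partial\bar R_j[\Delta]=2\,\mathrm E\big[(\hat\psi+P_n(\cdot,\hat\psi))\Delta\big]+\mu_n\big(\Delta(\infty)-\Delta(-\infty)\big). \tag{A.10}$$

Here $P_n(x,y)=\sum c_{lk}\,y^{l-1}f^{(k)}(x)/f(x)$ is a finite sum with $c_{lk}=O(n^{-1/2})$. By reflection invariance, the derivative depends only on the odd part of $\Delta$. This accounts for the form of the last term. It also shows that $P_n$ may be computed from the restriction of $\bar R_j$ to odd functions, so that only terms with $l+k$ even occur.

*Step 2: the shape of $\hat\psi$.* For $A'$ near $A$, let $\psi^*$ equal $[A'\Lambda-P_n(\cdot,\hat\psi)]_{b_n}$ on $I$ and $\pm b_n$ outside. This function is odd and differs from $[A'\Lambda]_{b_0}$ by $O(n^{-1/2})$ uniformly. The map $A'\mapsto\mathrm E[A'\Lambda]_{b_0}\Lambda$ has value $1$ and a positive derivative at $A$. By the intermediate value theorem, some $A'=A+O(n^{-1/2})$ makes $\psi^*\in\mathcal K$.

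Take $\Delta=\psi^*-\hat\psi$, which vanishes outside $I$. Minimality of $\hat\psi$ and the projection property of clipping give

$$0\le\mathrm E\big[(\hat\psi+P_n(\cdot,\hat\psi)-A'\Lambda)\Delta\big]\le-\mathrm E\Delta^2 .$$

So $\hat\psi=\psi^*$ almost everywhere.

For $x\in I$, the map $y\mapsto y+P_n(x,y)$ is strictly increasing on any fixed bounded interval, once $n$ is large. By the implicit function theorem, the equation

$$y+P_n(x,y)=A'\Lambda(x) \tag{A.11}$$

has an odd solution $y_n$ with $y_n=A\Lambda+O(n^{-1/2})$ in $C^1(I)$. The contraction $y\mapsto[A'\Lambda(x)-P_n(x,y)]_{b_n}$ of $[-b_n,b_n]$ has the unique fixed point $[y_n(x)]_{b_n}$. Hence we may take $\hat\psi=[y_n]_{b_n}$ on $I$.

Since $\Lambda'>0$, it follows that $\hat\psi\in\mathcal M(B)$, with a Lipschitz constant bounded in $n$. It equals $\pm b_n$ exactly for $\pm x\ge x_n$, where $x_n\to x_0$.

*Step 3: optimality on $\mathcal M(B)$.* Put $w_n=A'\Lambda-P_n(\cdot,\hat\psi)-\hat\psi$. This function is odd, vanishes on $(-x_n,x_n)$, is nonnegative on $[x_n,x_0+1]$, and tends to $w$ in $L_1(F)$. As $w>0$ on $(x_0,\infty)$, we obtain

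$$\int_{x_n}^yw_n\,dF\ge0\qquad\text{for all }y\in[x_n,\infty]. \tag{A.12}$$

Choose a bounded odd $\Delta_0$ with $\Delta_0=1$ on $[x_0/2,\infty]$ and $\mathrm E\Delta_0\Lambda=0$. Then $\hat\psi+s\Delta_0\in\mathcal K$ for small $s$ of either sign. So $\partial\bar R_j[\Delta_0]=0$, which means $\mu_n=2\int_{x_n}^\infty w_n\,dF$. For $\psi\in\mathcal M(B)$, formula (A.10) now becomes

$$\partial\bar R_j[\psi-\hat\psi]=2\int_{x_n}^\infty w_n(x)\big[b_+-\psi(x)+\psi(-x)-b_-\big]F(dx). \tag{A.13}$$

The bracket is nonnegative and nonincreasing. It is therefore a mixture of indicators of intervals starting at $x_n$, and (A.12) shows that (A.13) is nonnegative.

Lemma A.3 applies to $\psi-\hat\psi$ and yields

$$\bar R_j(\psi)\ge\bar R_j(\hat\psi)+\tfrac12\|\psi-\hat\psi\|^2. \tag{A.14}$$

We have ${\rm asMSE}_j\ge\bar R_j$, with equality for odd scores. So $\hat\psi_j=\hat\psi$ is the unique minimizer of ${\rm asMSE}_j$ on $\mathcal M(B)$.

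*Step 4: formula (3.1).* For $j\le1$, (2.3) gives $P_n(x,y)=c_ny$ with a constant $c_n$, so $y_n$ is a multiple of $\Lambda$.

For $j\ge2$, note that odd scores satisfy

$$v^2=M_{20},\qquad l_3=M_{13},\qquad v^2\tilde v_2=\tfrac12M_{22}-1,\qquad v^3\rho_1=M_{31}+3v^2 .$$

Also $\mathrm E\eta^2+r^2b_0^2=A$ by (2.1). Differentiating (2.4) and using (A.9), we get, with $c_n=O(n^{-1/2})$,

$$P_n(x,y)=c_ny+\frac1{2n}\,\frac{(A^2-\frac23r^4b_0^4)f'''+3Ayf''+2y^2f'}f+O(n^{-3/2}).$$

Now $f''/f=\Lambda^2-\Lambda'$ and $f'''/f=-\Lambda^3+3\Lambda\Lambda'-\Lambda''$. At $y=A\Lambda$, the second fraction therefore equals $-A^2\Lambda''-\frac23r^4b_0^4f'''/f$. Inserting this in (A.11) proves (3.1), with $A_n=A'/(1+c_n)$.

*Step 5: part (b).* Apply Theorem 2.1 with $J=2j+1$ and $\delta=1$. The IC $\hat\psi_j$ satisfies (T), and $h_n(\hat\psi_j)=0$ by Proposition 2.2. Hence

$$R_n(\psi)-R_n(\hat\psi_j)\ge\bar R_J(\psi)-\bar R_J(\hat\psi_j)-C\big(n^{-j-1}+h_n(\psi)/\sqrt n\big).$$

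With $\Delta=\psi-\hat\psi_j$, (A.14) and Lemma A.3 give

$$\bar R_J(\psi)-\bar R_J(\hat\psi_j)\ge\tfrac12\|\Delta\|^2-Cn^{-(j+1)/2}\|\Delta\|\ge\tfrac14\|\Delta\|^2-Cn^{-j-1}.\qquad∎$$

### A.7 Staircase scores

**Proposition A.4.** *Let $F$ be symmetric with* (S). *There are odd step functions $\psi^\sharp\in\mathcal M(B)$, depending on $n$, such that*

$$R_n(\psi^\sharp)\le R_n(\hat\psi_1)-(\Gamma+o(1))/n .$$

*Their jumps lie in $I$, have height $O(n^{-1/2})$, and are at least $cn^{-1/2}$ apart.*

*Proof. Step 1: rounding.* Put $h_*=6D/q$ and $N_0=\lceil b_n\sqrt n/h_*\rceil$, where $b_n=\sup\hat\psi_1$. Let $N(x)$ be the integer nearest to $N_0\hat\psi_1(x)/b_n$, with ties rounded towards zero. Put

$$h=1/\mathrm E[N\Lambda],\qquad\psi^\circ=hN\in\Psi .$$

The rounding error $e=b_nN/N_0-\hat\psi_1$ vanishes for $|x|\ge x_n$. On $(-x_n,x_n)$, it is $b_n/N_0$ times a periodic sawtooth function of mean $0$ and mean square $1/12$, evaluated at a multiple of $\Lambda$ whose factor tends to infinity. Since $\Lambda(X)$ has a density, the Riemann–Lebesgue lemma for periodic functions gives

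$$\mathrm Ee\Lambda=o(n^{-1/2}),\qquad n\,\mathrm Ee^2\to qh_*^2/12 .$$

Thus $h=(b_n/N_0)(1+o(n^{-1/2}))$. It follows that $\sqrt n\,h\to h_*$ and $n\|\psi^\circ-\hat\psi_1\|^2\to qh_*^2/12$.

For $j=1$ and $\psi=\psi^\circ$, the derivative (A.13) vanishes. Lemma A.3 and Theorem 2.1, applied to $\hat\psi_1$, now yield

$${\rm asMSE}_2(\psi^\circ)=R_n(\hat\psi_1)+\frac{qh_*^2}{12n}+o(1/n). \tag{A.15}$$

In the rest of the proof, $\phi_t,Y_t,G_t,\Pi_m$ refer to $\psi^\circ$ and $J=2$. Each integer of modulus less than $N_0$ is taken by $N(X-t)$ with probability at least $ch$. So the law of $N(X-t)$ dominates a fixed multiple of the uniform law on these integers. The characteristic function of that uniform law, at $sh$, is

$$\frac{\sin((2N_0-1)sh/2)}{(2N_0-1)\sin(sh/2)} .$$

Since $N_0h\to b_0$, we conclude that

$$|\phi_t(s)|\le1-c\min(s^2,1)\quad\text{for }|s|\le\pi/h. \tag{A.16}$$

In particular, $h_n(\psi^\circ)\le2h$.

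*Step 2: breaking the ties.* Let $\chi=\gamma\Lambda$ on $(-x_0,x_0)$ and $\chi(x)=-\operatorname{sign}x$ elsewhere, where

$$\gamma=\mathrm E[|\Lambda|;|X|\ge x_0]\big/\mathrm E[\Lambda^2;|X|<x_0].$$

Then

$$\mathrm E\chi\Lambda=0,\qquad\mathrm E\chi^2=\sigma^2,\qquad\mathrm E\chi\eta=-\mathrm E\chi w=r^2b_0 .$$

Let $\chi_n=\gamma\psi^\circ/A$ where $|N|<N_0$, and $\chi_n=-\operatorname{sign}N$ where $|N|=N_0$. These functions are odd, uniformly bounded, and converge to $\chi$ almost everywhere.

The function $\psi^\circ+n^{-2}\chi_n$ is an increasing function of $N$. Let $\psi^\sharp$ be its positive multiple in $\Psi$. It lies in $\mathcal M(B)$, satisfies (T), and has jumps as stated.

Fix $X^{\rm di}=y$ and $U$ with typical $K=k$. Put

$$u=\sum U_i\psi^\circ(y_i),\qquad u'=\sum U_i\chi_n(y_i),\qquad W_t=\frac1{\sqrt m}\Big(u'+\sum_{i\le m}\chi_n(X_i^{\rm id}-t)\Big).$$

We have $Y_t\in h\mathbb Z$ and $n^{-2}\sqrt m\,|W_t|\le C/n<h$. So $Y_t+n^{-2}\sqrt m\,W_t$ has the sign of $Y_t$ if $Y_t\ne0$, and the sign of $W_t$ otherwise. For the estimator to $\psi^\sharp$, the bound (A.6) therefore equals

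$$\int_{-\ell}^\ell2\tau\big[P(Y_t>0)+\tfrac12P(Y_t=0)-1_{\tau<0}\big]d\tau+\mathcal T, \tag{A.17}$$

where

$$\mathcal T=\int_{-\ell}^\ell|\tau|\big[2P(Y_t=0,\ \tau W_t\ge0)-P(Y_t=0)\big]d\tau .$$

Fourier inversion on the lattice $h\mathbb Z$ gives

$$P(Y_t>0)+\tfrac12P(Y_t=0)=\frac12+\frac1{2\pi}\int_{|s|\le\pi/h}\mathrm E\sin(sY_t)\,\frac h2\cot\frac{hs}2\,ds .$$

On this range, $|\frac h2\cot\frac{hs}2-\frac1s|\le Ch^2|s|$. By (A.16), replacing the kernel by $1/s$ causes an error $O(h^2/n)=O(n^{-2})$. By (A.3) and Fourier inversion for $G_t$, the resulting expression is $G_t(0,\infty)+O(n^{-2})$. In view of (A.4), the bound (A.17) is thus

$$\Pi_m(z)+\mathcal T+O(n^{-3/2}). \tag{A.18}$$

*Step 3: the contribution of the ties.* Lemma A.2 gives $(\sqrt m/h)P(Y_t=0)\le C(1+|\tau|)^{-4}$ for $|\tau|\le\ell$. Hence $|\mathcal T|\le Ch/\sqrt m$ for all $y$. We claim that

$$\frac u{\sqrt m}\to rb_0\ \text{ and }\ \frac{u'}{\sqrt m}\to-r\qquad\text{imply}\qquad\frac{\sqrt m}h\,\mathcal T\to-D. \tag{A.19}$$

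Let $(V,Z)$ be bivariate normal with means $rb_0$ and $-r$, variances $\mathrm E\eta^2$ and $\sigma^2$, and covariance $r^2b_0$. This law is nonsingular, since $\chi$ is not proportional to $\eta$.

Fix $\tau$. We have $\sqrt m\,\mathrm E\chi_n(X-t)\to-\tau\,\mathrm E\chi\Lambda=0$. By the central limit theorem, $(Y_t/\sqrt m,W_t)$ converges in law to $(V-\tau,Z)$. For fixed $\lambda$,

$$\frac{\sqrt m}h\,\mathrm E[e^{i\lambda W_t};Y_t=0]=\frac1{2\pi}\int_{|x|\le\pi\sqrt m/h}\mathrm Ee^{ixY_t/\sqrt m+i\lambda W_t}\,dx .$$

By (A.2) and (A.16), each of the $m$ factors of the integrand has modulus at most

$$1-c\min(x^2/m,1)+C\lambda^2/m .$$

So the integrand is bounded by $C_\lambda e^{-c\min(x^2,m)}$, on a range of length $O(n)$. We may therefore pass to the limit, which is $p_V(\tau)\,\mathrm E[e^{i\lambda Z}\mid V=\tau]$, with $p_V$ the density of $V$.

By Lévy's continuity theorem, the finite measures $(\sqrt m/h)P(Y_t=0,W_t\in\cdot)$ converge weakly to $p_V(\tau)P(Z\in\cdot\mid V=\tau)$. This limit has no atoms. Dominated convergence in $\tau$ now shows that $\sqrt m\,\mathcal T/h$ tends to

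$$\mathrm E[V\operatorname{sign}Z]=-rb_0\big(2\Phi(r/\sigma)-1\big)+\frac{2r^2b_0}\sigma\Phi'(r/\sigma)=-D .$$

This proves (A.19).

*Step 4: maximizing over the contamination.* By symmetry we may assume $u\ge0$. Write $u=(kN_0-d)h$ with an integer $d\ge0$, and put $z_k=kN_0h/\sqrt m$. Since $\Pi_m$ is even with $\Pi_m''\ge1$,

$$\Pi_m(z_k)-\Pi_m(z)\ge\tfrac12(z_k^2-z^2)\ge c\,d\,h/\sqrt m .$$

Because $|\mathcal T|\le Ch/\sqrt m$, there is a constant $d_0$ such that $d\ge d_0$ implies

$$\Pi_m(z)+\mathcal T\le\Pi_m(z_k)-Dh/\sqrt m .$$

If $d<d_0$, then all but at most $d_0$ outliers have $N(y_i)=N_0$, and hence $\chi_n(y_i)=-1$. So (A.19) applies along every such sequence of $k$ and $y$. The last inequality then holds with $D+o(1)$ in place of $D$, uniformly.

Combining (A.18), (A.5) and Lemma A.1, we obtain

$$R_n(\psi^\sharp)\le{\rm asMSE}_2(\psi^\circ)-(Dh_*+o(1))/n. \tag{A.20}$$

Since $qh_*^2/12-Dh_*=-\Gamma$, the proposition follows from (A.15). ∎

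This also proves Remark 2.3(a). Indeed, ${\rm asMSE}_2(\psi^\sharp)={\rm asMSE}_2(\psi^\circ)+O(n^{-2})$, and $h_n(\psi^\sharp)=O(n^{-1/2})$ by (A.8). By (A.20), the error in (2.2) with $J=2$ is therefore at least $c\,h_n(\psi^\sharp)/\sqrt n$, and it is not $O(n^{-3/2})$.

### A.8 Proof of Theorem 3.2 and Remark 3.3(a)

(a) By Proposition 2.2, $h_n=0$ on $\mathcal M(B,L_n)$. This class contains $\hat\psi_j$, and (3.2) gives the assertion.

(b) Let $\Delta=\psi-\hat\psi_j$. By (A.8) and (A.9),

$$h_n(\psi)\le C(\|\Delta\|+n^{-1/2}). \tag{A.21}$$

Inserting this in (3.2) and minimizing over $\|\Delta\|$ gives $R_n(\psi)\ge R_n(\hat\psi_j)-C/n$. This is the upper bound.

For the lower bound, convolve $\psi^\sharp$ with a fixed even $C^\infty$ probability density, rescaled to have support $[-\epsilon,\epsilon]$. Take

$$\epsilon=C_1h/\min(L_n,n^2)=o(n^{-3/2}).$$

Let $\psi^\flat$ be the positive multiple of this convolution that lies in $\Psi$. It is odd and smooth, and it belongs to $\mathcal M(B,L_n)$ if $C_1$ is large. For each $n$ it satisfies Cramér's condition by Proposition 2.2. This holds locally uniformly in $t$, because $|\phi_t-\phi_0|\le\int|f(\cdot+t)-f|\,dx$.

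The convolution lies between $\psi^\sharp(\cdot-\epsilon)$ and $\psi^\sharp(\cdot+\epsilon)$. So every M-estimator to $\psi^\flat$ is within $\epsilon$ of an M-estimator to $\psi^\sharp$. By Minkowski's inequality, the square roots of their risks differ by at most $\sqrt n\,\epsilon=o(1/n)$. Proposition A.4 gives

$$R_n(\psi^\flat)\le R_n(\hat\psi_1)-(\Gamma+o(1))/n .$$

Finally, (3.2) with index $1$ gives $R_n(\hat\psi_j)\ge R_n(\hat\psi_1)-Cn^{-2}$ for every $j$.

(c) By (b), $R_n(\psi_n)\le R_n(\hat\psi_1)-\Gamma/(2n)$. So (3.2) yields

$$C\,h_n(\psi_n)/\sqrt n\ge\Gamma/(3n)+\tfrac14\|\psi_n-\hat\psi_1\|^2 .$$

Thus $h_n(\psi_n)\ge cn^{-1/2}$. Together with (A.21), the same inequality gives $\|\psi_n-\hat\psi_1\|=O(n^{-1/2})$, and then $h_n(\psi_n)=O(n^{-1/2})$.

For Remark 3.3(a), let $\psi$ be a bounded monotone IC with $\varepsilon_0\ge\varepsilon$. Fix $\tau>0$ and suppose that $\sup|\psi|\ge4\tau/r$, say with $b_+=\sup|\psi|$. For typical $k$ and $u=kb_+$, the variable $Y_t/(b_+\sqrt m)$ has variance at most $1$. Its mean is $r-\tau/b_++o(1)\ge r/2$, uniformly in $\psi$. Cantelli's inequality gives $P(Y_t>0)\ge r^2/(4+r^2)$.

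Moving the outliers to $+\infty$, we get $R_n(\psi)\ge\tau^2r^2/(8+2r^2)$. For a large fixed $\tau$, such scores do not affect the infima. All other competitors lie in one class $\mathcal M(B_1)$, to which the theorem applies. By uniqueness in Theorem 3.1, $\hat\psi_j$ is the same for $B$ and $B_1$ when $n$ is large. The scores $\hat\psi_j$ and $\psi^\flat$ have breakdown point $\frac12$, so they remain admissible. ∎

### A.9 Proof of Theorem 4.1

By (2.3), the right side of (4.1) is $\bar R_1(\eta)+O(1/n)$. Let $\psi\in\mathcal M(B)$ and $\Delta=\psi-\eta$. Theorem 2.1 with $J=1$, together with (A.7), (A.8) and Lemma A.3, gives

$$R_n(\psi)\ge\bar R_1(\eta)+\|\Delta\|^2-C\|\Delta\|/\sqrt n-C/n\ge\bar R_1(\eta)-C/n .$$

If $b_+=-b_-$, then $a_0(\psi,b_\pm)=\|\psi\|^2$ for both signs. The same argument then applies to either sign separately and gives $R_n(\psi)\ge{\rm asMSE}_1(\eta)-C/n$. Since $R_n(\eta)={\rm asMSE}_1(\eta)+O(1/n)$, this proves the last assertion of the theorem.

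For attainment, let $\psi$ be $A'\Lambda-z'$ clipped at $-b_0+\zeta$ and $b_0+\zeta$. The map $(A',z',\zeta)\mapsto(\mathrm E\psi\Lambda,\mathrm E\psi)$ is continuously differentiable near $(A,Az_0,0)$. Its derivative in $(A',-z')$ at that point is the Gram matrix of $\Lambda$ and $1$ on $\{|\eta|<b_0\}$, which is nonsingular. By the implicit function theorem, $\psi\in\Psi$ for suitable $(A',z')=(A,Az_0)+O(\zeta)$. Then $\sup|\psi-\eta|=O(\zeta)$.

Take $\zeta=\zeta_n$. Wherever one of the products in the last term of (A.7) is nonzero, both of its factors are $O(\zeta_n)$. Hence $\bar R_1(\psi)=\bar R_1(\eta)+O(1/n)$. The two expressions whose maximum is ${\rm asMSE}_1(\psi)$ differ by

$$4r^2b_0\zeta_n+2rs_0/\sqrt n+O(1/n)=O(1/n).$$

So ${\rm asMSE}_1(\psi)=\bar R_1(\eta)+O(1/n)$. Finally, $\psi$ satisfies (T) and is Lipschitz uniformly in $n$. Theorem 2.1 and Proposition 2.2 therefore give $R_n(\psi)=\bar R_1(\eta)+O(1/n)$. ∎
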